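# Sharp recovery thresholds for the generalized error function and other concave penalties at sublinear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constant in the number of Gaussian measurements needed for sparse recovery by global minimization of a separable concave penalty. The signal is $k$-sparse in $\mathbb R^N$ with squared norm $O(k)$, and $k\to\infty$, $k/N\to0$. The penalty is fixed and behaves like a power at the origin. This covers the generalized error function (GERF) with any shape and scale, $\ell_q$, SCAD and MCP. Among sample sizes of order $k\log(N/k)$, exact recovery of a given signal $x$ has a sharp transition at $2\kappa(x)\log(N/k)$, where $\kappa(x)$ is an explicit one-dimensional supremum built from the proximal operator. We also find the uniform recovery threshold for $\ell_q$, $0<q\le1$, and the limiting optimal value of the unconstrained noisy model. For $\ell_{1/2}$, the Donoho–Tanner constants $2$ and $2e$ become approximately $0.353$ (for the hardest signal) and $0.966$. The proofs show that a greedy algorithm synthesizes a vector from Gaussian columns at asymptotically minimal penalty.

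## 1 Introduction

Sparse recovery asks for a vector $x\in\mathbb R^N$ with at most $k$ nonzero entries, given $m\ll N$ measurements $y=Ax$. Since $\ell_0$-minimization is intractable, one usually solves
$$\min_{z\in\mathbb R^N}\ J(z)=\sum_{j=1}^N\Phi(|z_j|)\quad\text{subject to}\quad Az=Ax. \tag{1}$$
For $\Phi(b)=b$ and Gaussian $A$, the performance of (1) is known exactly. When $k/N$ is small, a given signal needs $2k\log(N/k)$ measurements to leading order, and recovering all $k$-sparse signals at once needs $2ek\log(N/k)$ [2].

Many concave penalties have been designed to lower these numbers. Examples are $\ell_q$, Capped-L1, transformed $\ell_1$, SCAD and MCP. Zhou [1] introduced the two-parameter GERF family
$$\Phi_{p,\sigma}(b)=\int_0^b e^{-(s/\sigma)^p}\,ds,\qquad p,\sigma>0,$$
which after normalization moves from $\ell_1$ to $\ell_0$ as $\sigma$ decreases. That paper shows that GERF is no worse than $\ell_1$ for uniform recovery, gives a condition under which its minimizers approach the sparsest solution as $\sigma\to0$, and compares parameters by simulation. It leaves open how many measurements a given pair $(p,\sigma)$ requires.

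We answer this question for Gaussian matrices at sublinear sparsity. Table 1 gives some of the resulting constants.

| Penalty | A given signal with nonzero entries $\pm1$ | All $k$-sparse signals |
|---|---|---|
| $\ell_1$ (known [2]) | $2$ | $2e$ |
| $\ell_q$, $0<q<1$ | $2\left[\frac q{2-q}\left(\frac{2-2q}{2-q}\right)^{1-q}\right]^{2/(2-q)}$ | $2\alpha_q$, see (15) |
| $\ell_{1/2}$ | $\approx0.353$ | $\approx0.966$ |
| GERF, $p\ge1$, $\sigma\ge3/2$ | $2\Phi_{p,\sigma}(1)^2$ | $2e$ |
| GERF, any $p$, small fixed $\sigma$ | $\sim1/\log(1/\sigma)$ | $2e$ |

*Table 1: Critical values of $m/(k\log(N/k))$ for global minimization of (1).*

### 1.1 Contribution

All results concern Gaussian matrices with $k\to\infty$, $k/N\to0$ and $m$ of order $k\log(N/k)$. The penalty is fixed and admissible in the sense of Definition 1. Individual signals satisfy $\|x\|_2^2=O(k)$.

(i) We prove a null space inequality with the exact constant (Proposition 2), and show that a greedy algorithm attains it for a fixed support (Proposition 3).

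(ii) We obtain the sharp threshold for recovering a given signal (Theorem 1).

(iii) We obtain the sharp threshold for uniform recovery by $\ell_q$-minimization (Theorem 2).

(iv) We reduce the unconstrained model, with Gaussian noise of variance $O(1/\log(N/k))$, to a deterministic problem (Theorem 3).

(v) For GERF and signals whose nonzero magnitudes lie in a fixed compact subset of $(0,\infty)$, we show that every $(p,\sigma)$ strictly improves on $\ell_1$. The improvement grows only logarithmically in $1/\sigma$ (Proposition 4).

These are statements about global minimizers. We make no claim that such minimizers can be computed efficiently.

### 1.2 Related Work

For uniform recovery by $\ell_q$, the order $k+qk\log(N/k)$ is known [3, 4]. Bounds on the thresholds appear in [5, 6], and [5] has sharp values in the opposite limit $m/N\to1$. Deterministic guarantees for bounded penalties are given in [1, 13], and a general theory of the unconstrained model in [14]. The thresholds proposed in [7–10] come from replica or state evolution calculations, which do not establish the behavior of the global minimizer. The works [15, 16] analyze particular algorithms.

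The uniform performance of a concave penalty can be compared with that of a power [11, 12]. In particular, the entries $2e$ for GERF in Table 1 follow from known arguments. The signal-dependent thresholds for nonlinear concave penalties and the uniform thresholds for $q<1$ are, to our knowledge, new.

The proofs borrow several ideas.

- Applying a first moment bound to every initial segment of a path is standard for the generalized random energy model [17].
- The greedy algorithm is a form of matching pursuit [18], close to the encoder for sparse regression codes in [19]. Greedy paths also reach the ground state of certain spin glasses [20].
- Its last stage is a quotient property of the kind proved in [21, 22].
- The second moment argument in Lemma 4 is related to [23].

The new step is Lemma 2. Combined with the decreasing rearrangement of the coefficients, it shows that no joint choice of columns beats the greedy one to leading order.

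### 1.3 Terminologies and Outline

The entries of $A\in\mathbb R^{m\times N}$ are independent $N(0,1/m)$ variables, and $a_i$ is the $i$-th column. The vector $v_S$ equals $v$ on $S$ and zero elsewhere. Throughout,
$$L=\log(N/k),\qquad n=\frac m{2L},\qquad k\to\infty,\quad \frac kN\to0,\quad \frac nk\to\alpha\in(0,\infty). \tag{2}$$
"With high probability" (w.h.p.) means with probability tending to one. We put $I(r)=r^2-1-\log r^2$. For $\gamma\ge0$, $r(\gamma)$ is the root of $I(r)=\gamma$ in $(0,1]$.

Section 2 defines the threshold and Section 3 contains the recovery analysis. Section 4 evaluates the threshold for GERF, and Section 5 concludes.

## 2 The Proposed Threshold

**Definition 1.** A function $\Phi:[0,\infty)\to[0,\infty)$ is *admissible with exponent* $q\in(0,1]$ if it is concave and nondecreasing, $\Phi(0)=0$, and $\Phi(b)/b^q$ has a finite positive limit as $b\to0$.

All the penalties named above are admissible, and GERF has exponent $1$. An admissible $\Phi$ is subadditive. For each $T$ it satisfies
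$$\Phi(\theta t)\le C_T\theta^q\Phi(t),\qquad 0<\theta\le1,\ 0<t\le T. \tag{3}$$
Define
$$\lambda(t)=\sup_{b>0}\frac{bt-b^2/2}{\Phi(b)},\qquad H(t)=\int_0^t\frac{s}{\lambda(s)}\,ds. \tag{4}$$
We will see that $nH(\|y\|_2/\sqrt n)$ is asymptotically the least penalty of a solution of $Az=y$ when $y$ is independent of $A$. A competitor in (1) can replace $x$ by $u$ on the support, and pay this price to synthesize $A(x-u)$ from the other columns. This suggests the following quantity.

**Definition 2.** The *effective sparsity* $\kappa(x)$ is the infimum of all $\kappa>0$ such that
$$J(x)-J(u)\le\kappa H\big(\|x-u\|_2/\sqrt\kappa\big)\quad\text{for all }u\in\mathbb R^N. \tag{5}$$

It suffices to check (5) when each $u_j$ lies between $0$ and $x_j$. Indeed, projecting $u_j$ onto that interval increases neither $J(u)$ nor $\|x-u\|_2$.

### 2.1 Properties of the Penalty

**Lemma 1.** Let $\Phi$ be admissible.

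(a) We have $t^2/(2\Phi(t))\le\lambda(t)\le t^2/\Phi(t)$. The function $\lambda(t)/t$ is nondecreasing and $\lambda(t)/t^2$ is nonincreasing. For $0<\delta<1$, restricting the supremum in (4) to $b\in[\delta t,t]$ gives at least $(1-\delta/2)\lambda(t)$.

(b) $H$ is increasing, concave, subadditive and unbounded. Moreover $H\ge\Phi$, and $H\le C_T\Phi$ on $[0,T]$.

(c) For all $s,t>0$,
$$\frac{t^2-s^2}{2\lambda(t)}\le H(t)-H(s)\le\frac{t^2}{\lambda(t)}\log\frac ts .$$

**Proof.** The numerator in (4) is largest at $b=t$, so only $b\le t$ matters. Write the quotient as $(t-b/2)\,b/\Phi(b)$, where $b/\Phi(b)$ is nondecreasing. This gives the two bounds and the last claim in (a). The monotonicity statements follow from
$$\frac{\lambda(t)}t=\sup_{b>0}\frac{b-b^2/(2t)}{\Phi(b)},\qquad \frac{\lambda(t)}{t^2}=\sup_{0<\xi\le1}\frac{\xi-\xi^2/2}{\Phi(\xi t)}.$$
They also show that $\lambda$ is continuous.

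Thus $H'$ is nonincreasing and lies between $\Phi(t)/t$ and $2\Phi(t)/t$. Together with (3), this gives (b). Finally, (a) shows that $H$ is concave as a function of $t^2$ and convex as a function of $\log t$. The two tangent line inequalities are (c). ∎

Concavity of $H$ gives, for $d\ge0$ and $0<\kappa\le\kappa'$,
$$\kappa H(d/\sqrt\kappa)\le\sqrt{\kappa/\kappa'}\;\kappa'H(d/\sqrt{\kappa'}). \tag{6}$$
Hence (5) holds for every $\kappa>\kappa(x)$. If $x$ is $k$-sparse and $u$ is supported within the support of $x$, subadditivity and Jensen's inequality give
$$J(x)-J(u)\le k\Phi\big(\|x-u\|_2/\sqrt k\big). \tag{7}$$
Since $\Phi\le H$, we always have $\kappa(x)\le k$.

**Lemma 2.** Put $\omega(b)=\Phi(b)-b\Phi'(b)/2$, using the right derivative. Then $\omega$ is nonnegative and nondecreasing. For $b,t>0$, $0\le b'\le b$ and $c\ge0$,
$$\frac{cb't-b'^2/2}{\lambda(t)}\le\Phi(b)+\omega(b)(c^2-1). \tag{8}$$

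**Proof.** Both $\Phi(b)$ and $\Phi(b)-b\Phi'(b)$ are nonnegative and nondecreasing, and $\omega$ is their average. The case $c=0$ of (8) holds because $\omega\le\Phi$. For $c>0$, use (4) at the point $b'/c$. The left side of (8) is then at most
$$c^2\Phi(b/c)\le c^2\Phi(b)+b\Phi'(b)(c-c^2)\le c^2\Phi(b)+\tfrac12b\Phi'(b)(1-c^2).$$
The first inequality is concavity and the second is $2c\le1+c^2$. The last expression equals the right side of (8). ∎

For $\Phi(b)=b^q$ with $q<1$, the supremum in (4) is attained at $b=t(2-2q)/(2-q)$. Therefore
$$H(t)=C_qt^q,\qquad C_q=\frac{2-q}{q}\Big(\frac{2-q}{2-2q}\Big)^{1-q}. \tag{9}$$
For $q=1$ we have $H(t)=t$, and we set $C_1=1$.

### 2.2 Proximal operator

The number $\lambda(t)$ is the least $\mu$ for which $0$ minimizes $\frac12(u-t)^2+\mu\Phi(|u|)$. Its inverse function is the threshold level $\inf_{b>0}\{b/2+\mu\Phi(b)/b\}$ used in [1, 14]. The effective sparsity can be computed from the value of the same scalar problem,
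$$M_\mu(b)=\min_{u\in\mathbb R}\Big\{\Phi(|u|)+\frac{(u-b)^2}{2\mu}\Big\}.$$

**Proposition 1.** For admissible $\Phi$,
$$\kappa(x)=\sup_{t>0}\ \frac{\sum_j\big[\Phi(|x_j|)-M_{\lambda(t)}(x_j)\big]}{H(t)-t^2/(2\lambda(t))}. \tag{10}$$

**Proof.** Call the denominator $D(t)$. It is positive because $H(t)\ge tH'(t)$. By the first inequality in Lemma 1(c),
$$\kappa H(d/\sqrt\kappa)=\inf_{t>0}\big\{\kappa D(t)+d^2/(2\lambda(t))\big\}.$$
So (5) says that $J(x)-J(u)-\|x-u\|_2^2/(2\lambda(t))\le\kappa D(t)$ for all $u$ and $t$. Maximizing over each $u_j$ gives (10). ∎

## 3 Recovery Analysis

In this section (2) holds and $\Phi$ is a fixed admissible function. We start with a standard estimate.

**Lemma 3.** W.h.p., $\max_i|\|a_i\|_2^2-1|=o(1)$ and
$$\|Az\|_2\le2\|z\|_2+\|z\|_1/\sqrt n\quad\text{for all }z\in\mathbb R^N.$$

**Proof.** The first claim follows from $\chi^2$ tail bounds, since $\log N=L+\log k=o(m)$. For the second, let $g\in\mathbb R^N$ and $h\in\mathbb R^m$ be independent standard Gaussian vectors. For unit vectors $z,w$, compare $\sqrt m\langle Az,w\rangle$ with $\langle g,z\rangle+\langle h,w\rangle$, and subtract $\sqrt{2L}\|z\|_1$ from both. The Sudakov–Fernique inequality [24] gives
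$$\mathbb E\sup_{\|z\|_2=1}\big(\sqrt m\|Az\|_2-\sqrt{2L}\|z\|_1\big)\le\sqrt m+\mathbb E\big\|(|g|-\sqrt{2L})_+\big\|_2\le\sqrt m+\sqrt k .$$
Here we used $\mathbb E(|g_1|-s)_+^2\le e^{-s^2/2}$. Since $k=o(m)$, Gaussian concentration finishes the proof. ∎

### 3.1 Null Space Property

The next inequality bounds the penalty off a set $S$ in terms of the Euclidean norm on $S$. The case $\gamma=0$, where $r(\gamma)=1$, treats a single support.

**Proposition 2.** Fix $\gamma\ge0$ and $\epsilon,T>0$. Let $\mathcal S$ be a deterministic family of index sets of size at most $2k$, with $\log|\mathcal S|\le(\gamma+o(1))nL$. Then w.h.p.
$$\frac{J(v_{S^c})}n+H\Big(\frac{\|Av\|_2}{\sqrt n}\Big)\ge(1-\epsilon)H(t) \tag{11}$$
for all $S\in\mathcal S$, all $v\in\mathbb R^N$ and all $0<t\le\min\{T,\ r(\gamma)\|v_S\|_2/\sqrt n\}$.

The idea is to add the columns one at a time, in decreasing order of their coefficients. Each column has a normalized correlation $c_j$ with the current sum. A union bound controls every partial sum of $c_j^2-1$, and Lemma 2 turns this into a bound on the penalty.

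**Proof.** Write $r=r(\gamma)$, fix a small $\delta>0$, and work on the event of Lemma 3. Constants $C$ depend only on $\Phi,T,\gamma$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\delta$ and $\alpha$. All estimates are uniform in $S,v,t$.

*Step 1: normalization.* Let $S_0$ consist of $S$ and the indices of the $\lceil\delta n\rceil$ largest entries of $v$ outside $S$, in magnitude. Multiplying $v$ by a factor in $(0,1]$ does not increase the left side of (11). We may therefore assume $\|v_{S_0}\|_2=\rho\sqrt n$, where $\rho=t/r\le T/r$.

Replace $v$ by $v/\rho$ and $\Phi$ by $\Phi(\rho\,\cdot)/\Phi(\rho)$. This replaces $H$ by $H(\rho\,\cdot)/\Phi(\rho)$. Now $\|v_{S_0}\|_2=\sqrt n$ and $t=r$. By concavity, (3) and Lemma 1,
$$\min(b,1)\le\Phi(b)\le\max(b,1),\qquad H(r)\ge r,\qquad H(s)\le Cs^q\quad(s\le1).$$
The entries outside $S_0$ have magnitude at most $\delta^{-1/2}$. We may assume $J(v_{S^c})\le nH(r)\le Cn$, since otherwise (11) holds.

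*Step 2: the small entries.* Let $S_1$ index the $\lceil Mn\rceil$ largest entries outside $S_0$, and put $v_*=v-v_{S_0}-v_{S_1}$. Then $\Phi(\|v_*\|_\infty)\le C/M$. Choose $M=C\delta^{-2}$, so that $\|v_*\|_\infty\le\delta^2$. Consequently
$$\|v_*\|_1\le\frac{\delta^2}{\Phi(\delta^2)}J(v_*)\le Cn,\qquad \|v_*\|_2\le C\delta\sqrt n .$$
Taking $b=\delta^2$ in (4) shows that $H'(s)\le(1+\delta)\Phi(\delta^2)/\delta^2$ for $s\ge\delta$. Hence $H(\|v_*\|_1/n)\le H(\delta)+(1+\delta)J(v_*)/n$. By Lemma 3 and subadditivity,
$$H\big(\|Av_*\|_2/\sqrt n\big)\le J(v_*)/n+C\delta^q. \tag{12}$$

*Step 3: a bound for every initial segment.* Round the entries of $v_{S_0\cup S_1}$ toward zero to multiples of $\zeta$, and call the result $\bar v$. There are $O(n)$ such entries. By Lemma 3, we can fix $\zeta>0$ so that the rounding error and its image under $A$ both have Euclidean norm at most $\delta\sqrt n$.

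List the indices $i_1,i_2,\dots$ of the nonzero entries of $\bar v_{S_1}$ by decreasing magnitude $b_j=|\bar v_{i_j}|$, breaking ties by index. Put
$$w_0=A\bar v_{S_0},\qquad w_j=w_{j-1}+\bar v_{i_j}a_{i_j},\qquad t_j=\frac{\|w_j\|_2}{\sqrt n},$$
$$\theta=\frac{\|w_0\|_2}{\|\bar v_{S_0}\|_2},\qquad c_j=\sqrt n\,\frac{|\langle a_{i_j},w_{j-1}\rangle|}{\|w_{j-1}\|_2}.$$
An initial segment of length $j$ consists of $S_0$, $\bar v_{S_0}$, and the first $j$ indices with their values. The order of those indices is determined by the set of indices and the values. The values can be chosen in $e^{O(n)}$ ways, and $\binom Nj\le e^{jL+k}$. So the number of initial segments of length $j$ is at most
$$\exp\big(L[(\gamma+\delta)n+j]+o(nL)\big).$$

For a fixed segment, the variables $\sqrt{2L}\,c_i$ are independent absolute values of standard Gaussians, and they are independent of $\theta$. The $\chi^2$ Chernoff bound gives $\mathbb P(I(\theta)\ge s)\le2e^{-nLs}$. Therefore
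$$\mathbb E\exp\Big((L-1)\Big[nI(\theta)+\sum_{i\le j}c_i^2\Big]\Big)\le2L\cdot L^{j/2}=e^{o(nL)}.$$
Markov's inequality and a union bound show that w.h.p. every segment, including those of length zero, satisfies
$$\sum_{i\le j}(c_i^2-1)\le\beta n,\qquad \beta:=\gamma+2\delta-I(\theta)\ge0. \tag{13}$$
This event does not depend on $\rho$.

*Step 4: removing the surplus $\beta$.* Let
$$E_j=\max_{0\le l\le j}\sum_{i\le l}(c_i^2-1)\in[0,\beta n].$$
Since $0\le E_j-E_{j-1}\le c_j^2$, we can define
$$\tilde c_j=\big(c_j^2-E_j+E_{j-1}\big)^{1/2}\le c_j,\qquad \tilde t_j=t_j\,e^{(E_j/n-\beta)/2}\le t_j .$$
Then $\sum_{i\le j}(\tilde c_i^2-1)\le0$ for every $j$.

Put $r'=r(\gamma+2\delta)$. Since $\beta\ge0$, we have $\theta\ge r'$. Thus
$$\theta e^{-\beta/2}=e^{(\theta^2-1-\gamma-2\delta)/2}\ge e^{(r'^2-1-\gamma-2\delta)/2}=r',$$
and so $\tilde t_0\ge(1-\delta)r'$.

*Step 5: summation.* Let $j_*$ be the first index with $\tilde t_j<\delta$, or the last index if there is none. Consider $1\le j\le j_*$. We have $\xi_j:=b_j/t_{j-1}=O(1)$. Also $t_j=O(1)$ by Lemma 3, and $\sum_j(1+c_j^2)=O(n)$ by (13). Expanding $\|w_j\|_2^2$ gives
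$$t_j^2\ge t_{j-1}^2\Big(1-\frac{2c_j\xi_j-\xi_j^2\|a_{i_j}\|_2^2}{n}\Big).$$
The fraction is $O((1+c_j)/n)=o(1)$. Taking logarithms and using the definition of $\tilde t_j$,
$$2n\log\frac{\tilde t_{j-1}}{\tilde t_j}\le\tilde c_j^2-(c_j-\xi_j)^2+o(1)(1+c_j^2).$$

Set $\tilde\xi_j=(\xi_j-c_j+\tilde c_j)_+\le\xi_j$. Then
$$\tilde c_j^2-(c_j-\xi_j)^2\le2\tilde c_j\tilde\xi_j-\tilde\xi_j^2 .$$
Indeed, equality holds if $\tilde\xi_j>0$, and otherwise the left side is nonpositive.

Apply the second inequality of Lemma 1(c). Then apply Lemma 2 with $t=\tilde t_{j-1}$, $c=\tilde c_j$ and $b'=\tilde\xi_j\tilde t_{j-1}\le b_j$. Since $\tilde t_{j-1}^2/\lambda(\tilde t_{j-1})\le2\Phi(\tilde t_{j-1})=O(1)$, we obtain
$$n\big(H(\tilde t_{j-1})-H(\tilde t_j)\big)\le\Phi(b_j)+\omega(b_j)(\tilde c_j^2-1)+o(1)(1+c_j^2).$$
The weights $\omega(b_j)$ are nonnegative and nonincreasing in $j$. By Step 4 and summation by parts, $\sum_{j\le j_*}\omega(b_j)(\tilde c_j^2-1)\le0$. Hence
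$$H(\tilde t_0)\le J(v_{S_1})/n+H(\tilde t_{j_*})+o(1).$$

In both cases of the definition of $j_*$, we have $\tilde t_{j_*}\le\delta+(\|Av\|_2+\|Av_*\|_2)/\sqrt n$. Subadditivity, (12) and concavity of $H$ now give
$$(1-\delta)\frac{r'}{r}H(r)\le\frac{J(v_{S^c})}n+H\Big(\frac{\|Av\|_2}{\sqrt n}\Big)+C\delta^q+o(1).$$
We have $H(r)\ge r$, and $r'\to r$ as $\delta\to0$. A sufficiently small $\delta$ therefore gives (11). ∎

### 3.2 A Matching Greedy Algorithm

**Proposition 3.** Fix $\epsilon,T>0$ and a deterministic set $U$ of at least $N/2$ columns. Let $y\in\mathbb R^m$ and $s$ be independent of those columns, with $0\le s\le t_0:=\|y\|_2/\sqrt n\le T$. Then w.h.p. there is $z$ supported in $U$ such that
$$\|y-Az\|_2\le s\sqrt n,\qquad J(z)\le n\big[(1+\epsilon)H(t_0)-H(s)\big]. \tag{14}$$
In particular, $s=0$ gives $Az=y$ exactly.

**Proof.** We may assume $y\neq 0$. Fix $\delta\in(0,1/4)$ and a large integer $K$. Split $U$ into $K+1$ pools of nearly equal size.

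*Greedy stage.* Let the current residual be $w$, initially $y$, and put $t=\|w\|_2/\sqrt n$. By Lemma 1(a), choose $b\in[\delta t,t]$ with
$$bt-b^2/2\ge(1-\delta/2)\lambda(t)\Phi(b).$$
From an unused pool, take the $\lceil\delta n\rceil$ columns with the largest values of $\langle a_i,w\rangle/\|w\|_2$. Give each of them the coefficient $b$.

These values have average $(1+o_P(1))\sqrt{2L/m}=(1+o_P(1))/\sqrt n$. For the lower bound, the number of standard Gaussians in the pool above any fixed fraction less than one of $\sqrt{2L}$ is binomial with mean much larger than $k$. The upper bound follows from $\mathbb E\|(|g|-\sqrt{2L})_+\|_2^2\le k$.

The components of the columns orthogonal to $w$ are independent of the selection. Their sum has squared norm $(1+o_P(1))\delta n$. The new value $t'$ therefore satisfies
$$t'^2=(t-\delta b)^2+\delta b^2+o_P(1)\,t^2 .$$
Since $bt-b^2/2\ge\frac12\max(b^2,\delta t^2)$, w.h.p.
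$$t^2-t'^2\ge2\delta(1-2\delta)(bt-b^2/2)\ge\delta^2t^2/2 .$$
By the first inequality of Lemma 1(c),
$$H(t)-H(t')\ge\delta(1-2\delta)(1-\delta/2)\Phi(b).$$
So the cost $\lceil\delta n\rceil\Phi(b)$ of the step is at most $(1+C\delta)n(H(t)-H(t'))$, with $C$ absolute.

Perform up to $K$ steps, and stop as soon as $t'\le s$. If this happens, the last step costs at most $2\delta nH(t_0)$ and the earlier costs telescope. Then (14) holds for small $\delta$. Otherwise we reach a value $t_K$ with $s<t_K\le(1-\delta^2/2)^{K/2}t_0$, at cost at most $(1+C\delta)n(H(t_0)-H(s))$.

*Final stage.* We remove the remaining residual with the last pool. For a fixed unit vector $w$, the number of its columns with $\langle a_i,w\rangle\ge\sqrt{L/m}$ is binomial, with mean at least $ke^{L/3}$ for large $N$. It is less than $k$ with probability at most $\exp(-ke^{L/3}/8)$. This allows a union bound over a net of the unit sphere of any fixed accuracy, which has $e^{O(kL)}$ points.

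Let $h$ be $k^{-1/2}$ times the indicator of $k$ such columns. Then $\langle Ah,w\rangle\ge\sqrt{k/(2n)}$, and $\|Ah\|_2\le C_0$ by Lemma 3. Passing from the net to the sphere, w.h.p. every unit $w$ has such an $h$ with $\langle Ah,w\rangle\ge c_0>0$. Hence
$$\big\|w-c_0C_0^{-2}Ah\big\|_2\le\vartheta:=(1-c_0^2/C_0^2)^{1/2}<1 .$$
The constants $c_0,C_0,\vartheta$ depend only on $\alpha$.

Iterating this step represents the residual exactly by a convergent series. By subadditivity and (3), for large $K$ its cost is at most
$$k\sum_{j\ge0}\Phi(C\vartheta^jt_K)\le C'n\,(t_K/t_0)^q\,H(t_0),$$
where $C,C'$ do not depend on $K$. Choosing first $\delta$ small and then $K$ large proves (14). ∎

### 3.3 Recovery of a Given Signal

**Theorem 1.** Assume (2) and let $\Phi$ be admissible. Let $x\in\mathbb R^N$ be a deterministic sequence of $k$-sparse vectors with $\|x\|_2^2=O(k)$.

(a) If $\limsup\kappa(x)/k<\alpha$, then w.h.p. $x$ is the unique global minimizer of (1).

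(b) If $\liminf\kappa(x)/k>\alpha$, then w.h.p. $x$ is not a global minimizer of (1).

**Proof.** Let $S=\operatorname{supp}(x)$.

(a) Choose $\epsilon\in(0,1/2)$ with $\kappa(x)<\kappa:=(1-2\epsilon)^2n$ for all large $N$. Suppose that $Av=0$, $v\ne0$ and $J(x+v)\le J(x)$. Then
$$J(v_{S^c})\le J(x)-J(x+v_S),$$
which forces $v_S\ne0$. Put $d=\min(\|v_S\|_2,\|x\|_2)>0$. Apply (5) with $u=x+v_S$ or with $u=0$, according to which term attains this minimum. By (6),
$$J(v_{S^c})\le\kappa H(d/\sqrt\kappa)\le(1-2\epsilon)\,nH(d/\sqrt n).$$
Since $d/\sqrt n$ is bounded, this contradicts Proposition 2 with $\mathcal S=\{S\}$, $\gamma=0$ and $t=d/\sqrt n$.

(b) Choose $\epsilon>0$ with $\kappa:=(1+2\epsilon)^2n<\kappa(x)$ for all large $N$. Some deterministic $u$, with each $u_j$ between $0$ and $x_j$, violates (5). Put $d=\|x-u\|_2\le\|x\|_2$. By (6),
$$J(x)-J(u)>(1+2\epsilon)\,nH(d/\sqrt n).$$
The vector $A(x-u)$ is independent of the columns outside $S$, and its norm is $(1+o_P(1))d$. Proposition 3 gives $z$ supported outside $S$ with $Az=A(x-u)$ and $J(z)\le(1+2\epsilon)nH(d/\sqrt n)$. Thus $u+z$ is feasible and $J(u+z)<J(x)$. ∎

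For $\ell_q$, (7) and (9) give $\kappa(x)\le C_q^{-2/(2-q)}k$. Taking $u=0$ shows that equality holds when $x$ has $k$ nonzero entries of equal magnitude. These signals are therefore the hardest ones for $\ell_q$.

### 3.4 Uniform Recovery

Problem (1) recovers every $k$-sparse vector exactly when the generalized null space property holds [1, 11]. This property requires $J(v_S)<J(v_{S^c})$ for all nonzero $v\in\operatorname{Ker}(A)$ and all $|S|\le k$. To locate its failure we need the worst support.

**Lemma 4.** Let $r>r(1/\alpha)$. W.h.p. there is a set $S$ of $k$ indices among the first $\lfloor N/2\rfloor$, depending only on those columns, with $\|A\mathbf 1_S\|_2\le r\sqrt k$.

**Proof.** Fix $r_0\in(r(1/\alpha),\min(r,1))$, so that $\alpha I(r_0)<1$. Form $k$ disjoint groups of $Q=\lfloor N/(2k)\rfloor$ of these columns. Consider the sets $S$ with one index from each group. Put $X_S=A\mathbf 1_S/\sqrt k$, and let $Z$ count the sets with $\|X_S\|_2\le r_0$. By Cramér's theorem, each set is counted with probability $\exp(-nLI(r_0)-o(m))$.

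Suppose $|S\cap S'|=\varrho k$. Put $u=1-r_0^2$, $w=2\varrho/(1+\varrho)$ and
$$f(u)=-u-\log(1-u)=\sum_{j\ge2}u^j/j,$$
so that $f(u)=I(r_0)$. For every $\theta\ge0$, the probability that both $S$ and $S'$ are counted is at most
$$e^{\theta mr_0^2}\big[(1+\theta(1+\varrho))(1+\theta(1-\varrho))\big]^{-m/2}.$$
With $\theta=u/((1-u)(1+\varrho))$, this equals $\exp\big(nL[f(wu)-2f(u)]\big)$. Moreover $f(wu)\le w^2f(u)\le\varrho f(u)$. Therefore
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{o(m)}\sum_{j=0}^k\binom kjQ^{-j}e^{jnLI(r_0)/k}\le e^{o(m)}2^k=e^{o(m)}.$$
So $\min_S\|X_S\|_2\le r_0$ with probability at least $e^{-o(m)}$. This minimum is an $m^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt mA$. Gaussian concentration shows that it is at most $r$ w.h.p. ∎

Let $\alpha_q$ be the solution of
$$C_q\,\alpha^{1-q/2}\,r(1/\alpha)^q=1. \tag{15}$$
The left side increases continuously from $0$ to $\infty$, so the solution is unique. One finds $\alpha_1=e$ and $\alpha_{1/2}\approx0.483$.

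**Theorem 2.** Assume (2). Let $\Phi$ be admissible with exponent $q$, and let $\Phi(b)/b^q$ be nonincreasing. This includes $\ell_q$ and every admissible penalty of exponent $1$.

(a) If $\alpha>\alpha_q$, then w.h.p. every $k$-sparse $x$ is the unique global minimizer of (1).

(b) If $\alpha<\alpha_q$, then w.h.p. some $k$-sparse $x$ is not a global minimizer of (1).

**Proof.** (a) Apply Proposition 2 to the penalty $b^q$ and the family of all $k$-sets, for which $\gamma=1/\alpha$. By homogeneity and Hölder's inequality, every kernel vector satisfies
$$\|v_{S^c}\|_q^q\ge(1-\epsilon)C_qn^{1-q/2}r(1/\alpha)^q\|v_S\|_2^q\ge(1-\epsilon)C_q(n/k)^{1-q/2}r(1/\alpha)^q\|v_S\|_q^q .$$
For small $\epsilon$ and large $N$, the coefficient on the right exceeds $1$.

Now let $v\ne0$ be a kernel vector, let $S$ index its $k$ largest magnitudes, and let $b$ be the smallest of these. The preceding inequality implies $b>0$. As in [11],
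$$J(v_S)\le\frac{\Phi(b)}{b^q}\|v_S\|_q^q<\frac{\Phi(b)}{b^q}\|v_{S^c}\|_q^q\le J(v_{S^c}).$$

(b) Choose $r>r(1/\alpha)$ with $C_q\alpha^{1-q/2}r^q<1$, and take $S$ from Lemma 4. Apply Proposition 3 to the penalty $b^q$ and the remaining columns. It gives $z$ with $Az=A\mathbf 1_S$ and $\|z\|_q^q<k$. By Definition 1, $J(\theta z)<J(\theta\mathbf 1_S)$ for all small $\theta>0$. So $x=\theta\mathbf 1_S$ is not a minimizer. ∎

### 3.5 The Unconstrained Model

Fix $\mu>0$ and $\tau\ge0$. Let $y=Ax+\varepsilon$, where $\varepsilon\sim N(0,\frac{\tau^2}{2L}\mathrm I_m)$ is independent of $A$. Consider
$$F(z)=\tfrac12\|y-Az\|_2^2+\mu J(z).$$
For $u$ supported in $S=\operatorname{supp}(x)$, define the deterministic quantities
$$t(u)=\Big(\tau^2+\frac{\|x-u\|_2^2}{n}\Big)^{1/2},\qquad G(t)=\int_0^ts\min\Big\{1,\frac{\mu}{\lambda(s)}\Big\}ds,$$
$$F_0(u)=\mu J(u)+nG(t(u)).$$

**Theorem 3.** Let (2), $\Phi$ and $x$ be as in Theorem 1. Then $\inf F=\min F_0+o_P(k)$. Moreover, every $\hat x$ with $F(\hat x)\le\inf F+o(k)$ satisfies $F_0(\hat x_S)\le\min F_0+o_P(k)$.

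**Proof.** Since $\lambda$ is increasing,
$$G(t)=\min_{s\ge0}\big\{s^2/2+\mu(H(t)-H(s))_+\big\},$$
and the minimum is attained at $s=\min\{t,\lambda^{-1}(\mu)\}$.

Write $\varepsilon=\tau\sqrt n\,a_0$, where $a_0$ is an additional Gaussian column. Apply Proposition 2 to the enlarged matrix, the single set $S\cup\{0\}$ and the vector $(\tau\sqrt n,\ x-z)$. For each fixed $T$ this gives, uniformly in $z$,
$$F(z)\ge\mu J(z_S)+nG(\min\{t(z_S),T\})-o_P(k).$$
W.h.p. $\inf F\le F(0)\le Ck$, and $G$ is unbounded. For a large fixed $T$, every near-minimizer thus has $t(\hat x_S)<T$. Hence $F(\hat x)\ge F_0(\hat x_S)-o_P(k)$.

Conversely, let $u$ minimize $F_0$, with each $u_j$ between $0$ and $x_j$. The vector $y-Au$ is independent of the columns outside $S$ and has norm $(1+o_P(1))t(u)\sqrt n$. Proposition 3, with the minimizing value of $s$, gives $\inf F\le F_0(u)+o_P(k)$. The two bounds prove both claims. ∎

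**Remark.** The function $G$ is concave in $t^2$. Its tangent line shows that a minimizer $u$ of $F_0$ with $t(u)>0$ is a proximal point of $x$ for $J$, with parameter $\max\{\mu,\lambda(t(u))\}$. The effective tuning parameter can therefore exceed the chosen one.

## 4 Choice of Parameters

We now evaluate the threshold of Theorem 1. For $b,h>0$, let $\alpha(b,h)$ be the solution of
$$\alpha H(b/\sqrt\alpha)=h.$$
It exists and is unique by (6).

**Proposition 4.** Let $x$ have exactly $k$ nonzero entries, with magnitudes in $[b_0,b_1]\subset(0,\infty)$. For every admissible $\Phi$,
$$\alpha(b_1,\Phi(b_0))\le\kappa(x)/k\le\alpha(b_0,\Phi(b_1)). \tag{16}$$
For $\Phi=\Phi_{p,\sigma}$, the following also hold.

(a) $\kappa(x)\le\theta k$ for some $\theta<1$ depending only on $p,\sigma,b_0,b_1$.

(b) If $b_0=b_1=1$, $p\ge1$ and $\sigma\ge3/2$, then $\kappa(x)=\Phi_{p,\sigma}(1)^2\,k$.

(c) For fixed $p,b_0,b_1$, uniformly in $x$,
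$$\frac{\kappa(x)}k\sim\frac1{2\log(1/\sigma)}\qquad\text{as }\sigma\to0 .$$

**Proof.** Taking $u=0$ in (5) gives the lower bound in (16). Now let each $u_j$ lie between $0$ and $x_j$, and put $\rho=\|x-u\|_2/\sqrt k\le b_1$. By concavity and the Cauchy–Schwarz inequality,
$$J(x)-J(u)\le\sum_{j:\,x_j\ne0}\frac{\Phi(|x_j|)}{|x_j|}|x_j-u_j|\le k\,\frac{\Phi(b_0)}{b_0}\,\rho. \tag{17}$$
Hence $J(x)-J(u)\le k\Phi(b_1)\min(1,\rho/b_0)$. Since $H$ is concave and increasing, it suffices to compare this bound with the right side of (5) at $\rho=b_0$. This gives the upper bound in (16).

(a) GERF is strictly concave with $\Phi'(0)=1$. So $w:=\Phi(b_0)/b_0<1$, and $H(\rho)\ge\int_0^\rho\Phi(s)s^{-1}ds>\Phi(\rho)$. The quotient $\min\{w\rho,\Phi(\rho)\}/H(\rho)$ is continuous and less than $1$ on $(0,b_1]$. Its upper limit at $0$ is at most $w$. Its supremum $\theta$ is therefore less than $1$. By (7) and (17),
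$$J(x)-J(u)\le\theta kH(\rho)\le\theta kH(\rho/\sqrt\theta).$$

(b) For $p\ge1$ we have $e^{-s^p}\ge1-s$, so $\Phi(b)\ge b-b^2/(2\sigma)$. Thus $\lambda(t)=t$ and $H(t)=t$ for $t\le\sigma$. Since $\sigma\Phi(1)\ge\sigma-1/2\ge1$, the value $\alpha=\Phi(1)^2$ solves $\alpha H(1/\sqrt\alpha)=\Phi(1)$. Now use (16).

(c) Write $H_\sigma$ for the function associated with $\Phi_{p,\sigma}$. Then $H_\sigma(t)=\sigma H_1(t/\sigma)$. Put $g=\Phi_{p,1}(\infty)=\Gamma(1+1/p)$. By Lemma 1(a), $t^2/\lambda(t)\to2g$ as $t\to\infty$ when $\sigma=1$. Hence $H_1(t)\sim2g\log t$.

For fixed $b,c>0$ and $\alpha=c/(2\log(1/\sigma))$, it follows that $\alpha H_\sigma(b/\sqrt\alpha)\sim cg\sigma$. Also $\Phi_{p,\sigma}(b)\sim g\sigma$. Both bounds in (16) are therefore asymptotic to $1/(2\log(1/\sigma))$. ∎

**Remark.** For GERF, the quotient in (10) tends to $\sum_{x_j\ne0}e^{-2|x_j/\sigma|^p}$ as $t\to0$. This is the value suggested by linearizing the penalty at $x$. For the signals of Proposition 4 and small $\sigma$, it is far below $\kappa(x)$. The threshold is set by competitors far from $x$, and it decreases only like $1/\log(1/\sigma)$, whatever the shape $p$.

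## 5 Conclusion

For Gaussian measurements at sublinear sparsity, global minimization of a fixed admissible concave penalty is governed by the single function $H$ in (4). It gives the sharp threshold for a given signal with squared norm $O(k)$, the uniform threshold for $\ell_q$, and the optimal value of the unconstrained model. For GERF it measures how much of the gap between $\ell_1$ and $\ell_0$ each choice of shape and scale closes.

The results are asymptotic, and we give no rates at finite size. The exact threshold at a fixed positive density $k/N$ is not addressed here. Neither are scales $\sigma$ that shrink with $N$, or structured measurement matrices.
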